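# IMMODEST METHODS OF ESTIMATION

Claude

*Autonomous unpublished manuscript*

> A method of estimation is *immodest* if, for each magnitude, it estimates that its own answer errs less than any other answer would. Consider methods for finite-valued magnitudes that respect dominance and changes of unit and zero, but need not be additive. Let error be measured in any continuous way that is zero for exact answers and increases as answers recede from the truth. If an immodest method has degrees of belief dense in the unit interval, then those degrees are finitely additive probabilities, its estimates are means, and the measure of error is a Bregman divergence. Thus probability, expectation, and the propriety of the measure are derived together. Under squared error, suppose only that some proposition is believed to degree ½ and five incompatible ones to positive degree. The immodest methods are then exactly the means and a family of sceptical methods, the midranges.

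Imagine that you have been offered a rule for making estimates. It will estimate tomorrow's rainfall, or the yield of a field, or anything else that has a numerical value. Now the error of an estimate also has a numerical value. So when the rule has told you to expect an inch of rain, you can ask it to estimate the error of that answer, and the error of the answer "two inches." If it reports the second error to be the smaller, you cannot take all of its advice.

This test is due to Lewis [9], who called a method that passes it *immodest*. He found that, under an accuracy-measure taken from Carnap [2], just one of Carnap's λ-methods passes. Spielman [19] argued that performance in circumstances excluded by the evidence should be disregarded, and that the λ-methods then all pass (see also [10]). Lewis had ended by asking which methods would be immodest if we admitted more methods and other measures.

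One thing was held fixed in that discussion. An estimate was by definition a mean, weighted by probabilities. But if rival probability functions are each allowed to judge their own case, rival ways of estimating should be allowed the same. Someone who trusts medians will care about median error, and someone who trusts upper expectations will care about upper expected error. I shall take up Lewis's question with these competitors admitted, and with the measure of error left almost entirely open.

Hold your evidence fixed, and let the *propositions* be any field of subsets of a nonempty set of worlds. A *magnitude* is a real function $x$ on the worlds, with finitely many values, such that $x=v$ is a proposition for each $v$. Sums and products of magnitudes are taken world by world, and $\|x\|$ is the largest value of $|x|$. We identify a proposition $A$ with the magnitude that is 1 where $A$ holds and 0 elsewhere, so that its negation is $\bar A=1-A$. A *part* of $A$ is a proposition that implies $A$.

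(D1) A *method* is a function $\mathbf E$ from magnitudes to real numbers such that $\mathbf E(x)\le \mathbf E(y)$ whenever $x\le y$ at every world, and $\mathbf E(\alpha x+\beta)=\alpha\mathbf E(x)+\beta$ for all real $\beta$ and all $\alpha>0$.

The first clause is a requirement of dominance. The second says that it does not matter whether you estimate a temperature in Celsius or in Fahrenheit. Such functionals are familiar in decision theory [4]. They include quantiles, trimmed means, upper and lower expectations, risk-weighted expectations, and Choquet integrals generally. Every method estimates constants correctly and satisfies

$$|\mathbf E(x)-\mathbf E(y)|\le\|x-y\|.\tag{1}$$

The method's *degree of belief* in $A$ is its estimate of the truth-value, $\mathbf C(A)=\mathbf E(A)$. These degrees need not be additive. We do not even assume that $\mathbf C(A)+\mathbf C(\bar A)=1$.

(D2) An *error-measure* is a continuous real function $\ell(v,a)$ of a true value $v$ and an answer $a$, both ranging over the reals, such that $\ell(v,v)=0$ and $\ell(v,a)$ increases strictly as $a$ moves away from $v$ on either side.

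The error of answering $a$ when asked about $x$ is then itself a magnitude, $\ell(x,a)$.

(D3) $\mathbf E$ is *immodest* under $\ell$ iff $\mathbf E\big(\ell(x,\mathbf E(x))\big)<\mathbf E\big(\ell(x,a)\big)$ for every magnitude $x$ and every number $a\ne\mathbf E(x)$. It is *weakly immodest* iff the same holds with $\le$.

Lewis used the weak inequality, and he averaged errors over a battery of tasks involving other samples. Here tasks are taken one at a time, and the estimate and the estimate of its error rest on the same evidence.

Three further definitions are needed to describe the outcome.

(D4) $\mathbf E$ is a *mean* iff $\mathbf C$ is a finitely additive probability and $\mathbf E(x)=\sum_v v\,\mathbf C(x=v)$ for all $x$.

(D5) $\mathbf E$ is a *midrange* iff, for some proper ideal of propositions to be ignored, $\mathbf E(x)$ always lies halfway between the greatest and the least $v$ for which $x=v$ is not ignored.

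(D6) $\ell$ is a *Bregman measure* iff $\ell(v,a)=\varphi(v)-\varphi(a)-\varphi'(a)(v-a)$ for some function $\varphi$ with a continuous, strictly increasing derivative.

A method is a mean just when it is linear. Squared error is the Bregman measure with $\varphi(v)=v^2$.

Savage [17] showed that if you estimate by means, the measures under which you will favor your own answers are essentially the Bregman measures. The subsequent theory of elicitation [5] treats other estimators, but still assesses them by their *mean* error. In the opposite direction run the dominance arguments for probability ([3], [8], [15]). In their most general forms ([12], [14]) these assume that accuracy is measured in a strictly proper way, that is, in a way that makes every probability function immodest when it estimates by means. Critics have objected that such assumptions favor probability from the start ([7]; [13], chapter 11). Lindley [11] does without propriety, but he adds up the errors on different questions, and concludes that a transform of your degrees of belief is a probability. Particular departures from the mean have also been studied: [1] uses risk-weighted estimates of accuracy to evaluate credences, and [18] proves an impossibility theorem for the proper scoring of interval forecasts.

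We shall assume neither means nor propriety, and we shall never add the error on one question to the error on another. You might expect that so little could settle nothing, since each method acts as its own judge and may shop for a measure that suits it. In fact, if a method's degrees of belief are dense in the unit interval, it will find no such measure unless it is a mean. And under squared error, provided that something is believed to degree ½ and five incompatible propositions to positive degree, the only immodest methods besides the means are the midranges. The reason is that every magnitude, apart from its zero and unit, turns up as the error in estimating some other magnitude. Immodesty therefore ties together estimates that (D1) leaves unrelated.

We begin the proof by checking that these methods do pass the test. Any Bregman measure satisfies the identity

$$\ell(v,b)=\ell(v,a)+\big(\varphi'(a)-\varphi'(b)\big)(v-a)+\ell(a,b).\tag{2}$$

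So if $\mathbf E$ is a mean and $a=\mathbf E(x)$, the estimated error of any other answer $b$ exceeds that of $a$ by $\ell(a,b)>0$.

If $\mathbf E$ is a midrange, let $R$ and $r$ be the distances from $\mathbf E(x)$ to the farthest and nearest unignored values of $x$. The estimated squared error of $\mathbf E(x)$ is $(R^2+r^2)/2$. Move the answer a distance $d>0$. The square of the farthest distance becomes $(R+d)^2$, and the square of the nearest is at least $r^2-2rd$. Since $r\le R$, the estimated squared error rises.

For the converse, we first determine the measure. *Suppose that $\mathbf E$ is weakly immodest under $\ell$ and that its degrees of belief are dense in $[0,1]$. Then $\ell$ is a Bregman measure.* The argument adapts Savage's. The complication is that the weight given to a proposition may depend on whether the error is larger where it holds or where it fails.

For $u<v$, let $I_{uv}$ be the open interval of those $b$ in $(u,v)$ for which $\ell(u,b)<\ell(v,b)$. If $x=u+(v-u)A$ and $b\in I_{uv}$, then by (D1)

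$$\mathbf E(x)=u+(v-u)\mathbf C(A),\qquad \mathbf E(\ell(x,b))=(1-\mathbf C(A))\,\ell(u,b)+\mathbf C(A)\,\ell(v,b).$$

Immodesty, density and continuity therefore give, for all $a,b\in I_{uv}$,

$$(v-a)\,\ell(u,a)+(a-u)\,\ell(v,a)\le(v-a)\,\ell(u,b)+(a-u)\,\ell(v,b).\tag{3}$$

Take $a<b$, and put $\Delta_u=\ell(u,b)-\ell(u,a)$ and $\Delta_v=\ell(v,a)-\ell(v,b)$. From (3), and from (3) with $a$ and $b$ exchanged,

$$\frac{\Delta_u}{a-u}\ge\frac{\Delta_v}{v-a},\qquad \frac{\Delta_u}{b-u}\le\frac{\Delta_v}{v-b}.$$

For each $v$, define a measure on the line with $v$ removed by $d\mu_v(t)=d_t\ell(v,t)/(t-v)$. It is locally finite, has no atoms, and is positive on intervals. Summing the two inequalities over finer and finer subdivisions of a closed subinterval of $I_{uv}$, we find that $\mu_u=\mu_v$ on $I_{uv}$.

Given $t$ and any $v,v'>t$, a number $u$ slightly below $t$ puts $t$ in both $I_{uv}$ and $I_{uv'}$. Hence $\mu_v$ and $\mu_{v'}$ agree near $t$. So there is a single locally finite measure $\mu$ on the line that agrees with each $\mu_v$ to the left of $v$, and

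$$\ell(v,a)=\int_a^v(v-t)\,d\mu(t)\qquad(a<v).$$

This tends to infinity with $v$. So for any $u<t$ there is a $v$ with $t\in I_{uv}$, and $\mu_u$ agrees with $\mu$ to the right of $u$ as well. Thus $\ell(u,a)=\int_u^a(t-u)\,d\mu(t)$ for $u<a$. Taking $\varphi'$ to be a distribution function of $\mu$ and integrating by parts, we have (D6).

Next we need a way to extract linearity from immodesty. For this purpose *let $\mathbf E$ be any method that is weakly immodest under a Bregman measure*, whether or not its degrees of belief are dense. Let $L$ be the set of magnitudes $y$ such that

$$\mathbf E(z+ty)=\mathbf E(z)+t\,\mathbf E(y)\quad\text{for all magnitudes } z \text{ and all real } t.$$

$L$ is a linear space containing the constants, and $\mathbf E$ is a mean if $L$ contains every proposition. Observe that $y\in L$ if $\mathbf E(z+ty)\ge\mathbf E(z)$ for all $z$ and $t$. For replacing $z$ by $z+ty$ and $t$ by $-t$ gives the reverse inequality.

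Suppose $\mathbf E(x)=a$. For small $t$, choose $b$ with $\varphi'(a)-\varphi'(b)=t$. Then $b\to a$ as $t\to0$, and $0\le\ell(a,b)\le\ell(a,b)+\ell(b,a)=t(a-b)$. So (2) and immodesty give

$$\mathbf E\big(\ell(x,a)+t(x-a)\big)\ge\mathbf E\big(\ell(x,a)\big)-o(|t|),\tag{4}$$

where the remainder is independent of $x$ and uniform for $a$ in a bounded set.

For each $a$ and each $c>0$, the equation $\ell(v,a)=c$ has just two solutions $v_-<a<v_+$, by strict convexity. They depend continuously on $(a,c)$. We can therefore make any small change we like in a positive error by changing the magnitude to be estimated. This yields the following.

> (5) *For $0\le s\le1$, let the number $a_s$ and the magnitude $x_s$ vary continuously, all the $x_s$ being constant on the cells of one finite partition. Suppose that each $\ell(x_s,a_s)$ is everywhere positive and belongs to $L$, and that $\mathbf E(x_s)-a_s$ is positive at one endpoint and negative at the other. Then for each $z$ there is an $s$ such that $\mathbf E(x_s)=a_s$ and $\mathbf E(z+t(x_s-a_s))\ge\mathbf E(z)$ for all $t$.*

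To see this, take $\varepsilon>0$ small. Let $x_s^\varepsilon$ be the magnitude that lies at each world on the same side of $a_s$ as $x_s$ does, and satisfies

$$\ell(x_s^\varepsilon,a_s)=\ell(x_s,a_s)+\varepsilon z.$$

It is continuous in $s$, and tends to $x_s$ uniformly as $\varepsilon\to0$. By (1) and the intermediate value theorem, $\mathbf E(x_s^\varepsilon)=a_s$ for some $s=s(\varepsilon)$. Apply (4) to this magnitude, with $\varepsilon t$ for $t$. The term $\ell(x_s,a_s)$ can be cancelled from both sides, since it is in $L$. Dividing by $\varepsilon$ leaves

$$\mathbf E\big(z+t(x_s^\varepsilon-a_s)\big)\ge\mathbf E(z)-o(1).$$

Let $\varepsilon\to0$ along a sequence on which $s(\varepsilon)$ converges, and (5) follows.

We use (5) twice. Put $\theta(a,c)=(a-v_-)/(v_+-v_-)$. This is a continuous function with values in $(0,1)$.

> (6) *If $\theta$ takes values both above and below $\mathbf C(A)$, then $A\in L$.*

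Join the two arguments of $\theta$ by a segment $(a_s,c_s)$, and let $x_s$ be $v_+$ on $A$ and $v_-$ elsewhere. The error $\ell(x_s,a_s)$ is the constant $c_s$, and $x_s-a_s=(v_+-v_-)(A-\theta)$. The estimate of the latter changes sign, and vanishes only where $\theta=\mathbf C(A)$. So (5) gives $\mathbf E(z+t(A-\mathbf C(A)))\ge\mathbf E(z)$ for all $z$ and $t$, and $A\in L$.

> (7) *Let $A\in L$ and $\mathbf C(A)<1$. If $F$ is a part of $A$, and $\mathbf C(F)\ne\theta(a,c)\,\mathbf C(A)$ for some $(a,c)$, then $F\in L$.*

Keep that $(a,c)$ fixed, and let $x$ be $v_+$ on $F$, $v_-$ on $A-F$, and $a+u$ on $\bar A$. The error $\ell(x,a)$ is a linear combination of $A$ and $\bar A$, so it is in $L$. Also

$$x-a=(v_+-v_-)(F-\theta A)+u\bar A,$$

whose estimate is $(v_+-v_-)(\mathbf C(F)-\theta\,\mathbf C(A))+u(1-\mathbf C(A))$. This vanishes at a single $u_0\neq0$, and changes sign there. Apply (5), letting $u$ run through an interval about $u_0$ that avoids 0. We find that $x-a\in L$ when $u=u_0$. Hence $F\in L$.

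Now return to the case in which the degrees of belief are dense. If $\theta$ is not constant, (6) supplies an $A\in L$ with $0<\mathbf C(A)<1$. Since $\theta$ has more than one value, (7) puts every part of $A$ in $L$, and likewise every part of $\bar A$. So $\mathbf E$ is a mean.

If $\theta$ is constant, take any $u<v$. The mean value theorem gives an $a$ between them with $\varphi(v)-\varphi(u)=\varphi'(a)(v-u)$. This says that $\ell(u,a)=\ell(v,a)$, so $a=u+\theta(v-u)$. Hence, for all $a$ and all $d>0$,

$$\varphi(a+(1-\theta)d)-\varphi(a-\theta d)=d\,\varphi'(a).$$

The case $d=1$ shows that $\varphi$ has derivatives of all orders. Differentiating three times in $d$ and letting $d\to0$, we get $((1-\theta)^3+\theta^3)\varphi'''(a)=0$. So $\ell$ is a positive multiple of squared error.

We are left with squared error, which turns out to be the hardest measure to deal with. *Set density aside, and suppose that $\mathbf E$ is immodest under squared error.* The error of $-a$ as an answer for $-x$ is the same magnitude as the error of $a$ as an answer for $x$. Since the best answer is unique,

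$$\mathbf E(-x)=-\mathbf E(x).\tag{8}$$

From here on we use only (8) and weak immodesty. Comparing the answers $0$ and $-t/2$, we have in particular

$$\text{if }\ \mathbf E(x)=0,\ \text{ then }\ \mathbf E(x^2+tx)\ge\mathbf E(x^2)-t^2/4\ \text{ for all } t.\tag{9}$$

Call a proposition *null* if its degree of belief is 0, *live* if its degree is positive, and a *half* if its degree is ½. By (8) the negation of a half is a half. *Assume that there is a half.* Let $A$ be any half, and write

$$B=\bar A,\qquad \sigma=A-B,\qquad h_z(t)=\mathbf E(z+t\sigma).$$

Then $\sigma^2=1$, and $\mathbf E(t\sigma)=0$ for all $t$. By (1), $h_z$ is bounded and $|h_z(t)-h_z(t')|\le|t-t'|$.

Let Lim denote the limit along a fixed free ultrafilter on the positive integers, so that every bounded sequence has a limit. Put $D(z)=\operatorname{Lim}h_z(n)$. By (8), $\operatorname{Lim}h_z(-n)=-D(-z)$. The functional $D$ respects dominance and satisfies (1), and $D(0)=0$. Also

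$$h_z(n+t)=\frac{n+t}{n}\,\mathbf E\Big(\frac{n}{n+t}\,z+n\sigma\Big)=h_z(n)+O(1/n).$$

So $D$ is unchanged by adding multiples of $\sigma$. Since adding a constant to $z$ adds that constant to $D(z)$,

$$D(z+sA+tB)=D(z)+(s+t)/2.\tag{10}$$

The central fact about $h_z$ is this.

> (11) *$h_z$ attains its minimum at $t=-D(\sigma z)$ and its maximum at $t=D(-\sigma z)$.*

For consider $x=\sigma+\sigma z/n$. Its estimate is $d_n/n$, where $d_n=h_{\sigma z}(n)$. Uniformly for bounded $b$,

$$(x-b/n)^2=1+\frac2n(z-b\sigma)+O(1/n^2).$$

Immodesty thus gives $h_z(-d_n)\le h_z(-b)+O(1/n)$ for each $b$. Taking Lim, we have the first assertion. The second follows by applying the first to $-z$, because $h_z(t)=-h_{-z}(-t)$. As a consequence,

$$\max h_z-\min h_z\le|D(\sigma z)+D(-\sigma z)|.\tag{12}$$

We can now show that there are only two ways to divide a half.

> (13) *Let $F$ be a part of the half $A$, and let $G=A-F$. Then either*
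>
> (a) *$\mathbf E(x_1F+x_2G+x_3\bar A)=x_1\mathbf C(F)+x_2\big(\tfrac12-\mathbf C(F)\big)+\tfrac12x_3$ for all real $x_1,x_2,x_3$; or*
>
> (b) *$F$ and $G$ are both halves.*

Abbreviate $x_1F+x_2G+x_3B$ to $(x_1,x_2,x_3)$. Put $h=h_F$, $\alpha=D(F)$ and $\beta=-D(-F)$. By dominance and (10), both $\alpha$ and $\beta$ lie in $[0,\frac12]$. Exchanging $F$ with $G$ replaces them by $\frac12-\beta$ and $\frac12-\alpha$ respectively, which preserves their order. Both are limits of values of $h$. But $\sigma F=F$, so by (12) the values of $h$ differ by at most $|\alpha-\beta|$. Hence $\alpha$ and $\beta$ are the two extreme values of $h$. There are three cases.

Suppose $\alpha=\beta$. Then $h$ has the constant value $h(0)=\mathbf C(F)$. Every $(x_1,x_2,x_3)$ is a linear combination of $F$, $\sigma$ and 1, so (D1) and (8) give (a).

Suppose $\alpha<\beta$. If $F$ were a half, the inequality $F+n\sigma\ge(2n+1)F-n$ would give $\alpha\ge\frac12$, which is impossible. So $\mathbf C(F)<\frac12$, and likewise $\mathbf C(G)<\frac12$. The estimate of $x=(\frac12,-\frac12,u)$ is therefore negative at $u=-\frac12$ and positive at $u=\frac12$. Choose $u$ between these so that $\mathbf E(x)=0$. Then $x^2$ is $k\sigma$ plus a constant, with $k=(\frac14-u^2)/2>0$. Use (9) with $t=\pm k/n$, multiply by $n/k$, and take Lim. The result is that $D(x)\ge0$ and $D(-x)\ge0$. But by (10), $D(x)+D(-x)=\alpha-\beta<0$. So this case does not occur.

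Suppose $\alpha>\beta$. By (11), $h(-\alpha)=\beta$ and $h(-\beta)=\alpha$. Since $h$ cannot rise with slope greater than 1, $h(t)=\alpha+\beta+t$ throughout $[-\alpha,-\beta]$. Write $\gamma=\alpha+\beta$. Since $\mathbf E(1,0,r)=h(-r/2)+r/2$, we have $\mathbf E(1,0,r)=\gamma$ for $2\beta\le r\le2\alpha$. So by (D1),

$$\mathbf E(y_1,y_2,y_3)=\gamma y_1+(1-\gamma)y_2\quad\text{whenever }\ y_1>y_2\ \text{ and }\ 2\beta\le\frac{y_3-y_2}{y_1-y_2}\le2\alpha.\tag{14}$$

Assume for contradiction that $\alpha<\frac12$. Put $k_n=h(n)$, so that $k_n\le\alpha$ and $\operatorname{Lim}k_n=\alpha$. The magnitude

$$x=F+n\sigma-k_n=(n+1-k_n,\ n-k_n,\ -n-k_n)$$

has estimate 0. For $y=x^2$ we have $y_1>y_2$, and the ratio in (14) is $4nk_n/(2n+1-2k_n)$. This is strictly less than $2\alpha$, and its Lim is $2\alpha$. So for some $n$ it lies strictly between $2\beta$ and $2\alpha$. For that $n$ and all small $t$, (14) gives

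$$\mathbf E(x^2+tx)=\mathbf E(x^2)+t\,(n-k_n+\gamma).$$

The coefficient of $t$ is positive, which contradicts (9) when $t$ is small and negative. Hence $\alpha=\frac12$. Exchanging $F$ and $G$ shows that $\beta=0$. Now (14) gives $\mathbf C(F)=\mathbf E(1,0,0)=\frac12$, and likewise $\mathbf C(G)=\frac12$. This is (b), and (13) is proved.

> (15) *Removing a null proposition from a half leaves a half. The disjunction of two null propositions is null.*

The first assertion is immediate from (13). For the second, let $F$ be the disjunction of the null propositions $N$ and $N'$. Removing them in turn, we see that $A\setminus F$ and $B\setminus F$ are halves. So $B\cup F$, the negation of $A\setminus F$, is a half, and it divides into $F$ and the half $B\setminus F$. By (13), $F$ is either null or a half. If it were a half, $F\setminus N$ would be a half too, although it is part of $N'$. So $F$ is null.

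*Suppose that alternative (13b) occurs for some half.* Then the worlds are partitioned into three halves $X,Y,Z$. By (15), any live proposition has a live part $F$ within one of them, say $X$. The half $X\cup Y$ divides into $F$ and a remainder that contains $Y$ and so is a half. By (13), $F$ is a half. Thus every live proposition has degree at least ½, and it is a half if its negation is also live.

Given $x$, let $M$ and $m$ be the greatest and least $v$ for which $x=v$ is live. Let $H$ be the proposition $x=M$, and let $N$ be the disjunction of the null propositions of the form $x=v$. For large enough $K$,

$$x\ge m+(M-m)H-KN.$$

If $M>m$, then $\bar H$ is a half with the null part $N$, and by (13a) the right side has estimate $(M+m)/2$. If $M=m$, it has that estimate by (8). So $\mathbf E(x)\ge(M+m)/2$. The same argument for $-x$ gives the opposite inequality. Therefore $\mathbf E$ *is a midrange*, the ignored propositions being the null ones.

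*Suppose instead that (13a) holds for every division of every half.* Then $D(F)=\mathbf C(F)$ for every part $F$ of $A$. We need a stronger fact.

> (16) *Let $F$ be a part of $A$ with $0<\mathbf C(F)<\frac12$. If $\mathbf C(F)\ne\frac14$, or if $z$ vanishes on $B$, then $D(z+tF)=D(z)+t\,\mathbf C(F)$ for all $t$.*

Put $u=1-4\mathbf C(F)$ and $y=2F-A+uB$. Then $|u|<1$, and $y^2$ is $k\sigma$ plus a constant, with $k=(1-u^2)/2>0$. Under either proviso, $z$ vanishes wherever $y$ does, so $z=yw$ for some magnitude $w$. Let

$$x=y+\frac{k}{2n}(w+s_nB).$$

By (13a), $\mathbf E(y+rB)=r/2$ for every $r$. So by (1) we can choose $s_n$, with $|s_n|\le2\|w\|$, to make $\mathbf E(x)=0$. Now $x=y+O(1/n)$, and apart from a constant

$$x^2=\frac kn\,(n\sigma+z+s_nuB)+O(1/n^2).$$

Use (9) with $tk/n$ for $t$, multiply by $n/k$, and take Lim. With $s=\operatorname{Lim}s_n$ we get $D(z+suB+ty)\ge D(z+suB)$, and so by (10), $D(z+ty)\ge D(z)$. If $u\neq0$, this holds for all $z$. If $u=0$, it holds for all $z$ that vanish on $B$, and $y$ is one of these. Either way we may replace $z$ by $z+ty$ and $t$ by $-t$, so $D(z+ty)=D(z)$. Since $2F=y+A-uB$, (10) now gives (16).

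Exchanging $A$ and $B$ merely replaces $D(z)$ by $-D(-z)$. So (16) also holds, for the same $D$, with the roles of $A$ and $B$ exchanged.

Call a part of a half *good* if its degree is none of $0,\frac14,\frac12$.

> (17) *If some half has a good part, then $\mathbf E$ is a mean.*

Let $F$ be a good part of $A$. It is enough to prove that $\mathbf E$ is linear over each finite field of propositions containing $A$ and $F$. The restriction of $\mathbf E$ to such a field satisfies all our standing assumptions, so we may take the field to be finite. Call its atoms *cells*. Transfer the null cells of $B$ to $A$. By (15), $A$ and $B$ remain halves, and now every cell of $B$ is live. Define $\sigma$ and $D$ from these new halves.

Both $F$ and $F'=A-F$ are good. Any cell $G$ of $A$ lies in one of them, say in $F$. By (16), $\mathbf C(G+F')=\mathbf C(G)+\mathbf C(F')$. If $G$ is not good, its degree is 0 or ¼, and in the latter case $\mathbf C(F)>\frac14$, so that $0<\mathbf C(F')<\frac14$. In both cases $G+F'$ is good. So *every cell of $A$ is either good or the difference of two good parts of $A$*.

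It follows from (16) that $D(z+tG)=D(z)+t\,\mathbf C(G)$ for every cell $G$ of $A$ and every $z$. A cell $G$ of $B$ either is $B$ itself or has degree strictly between 0 and ½. So, by (10) or (16), the same equation holds for it whenever $z$ vanishes on $A$. Strip from $z$ first its values on the cells of $A$ and then its values on the cells of $B$. We obtain

$$D(z)=\sum_G z(G)\,\mathbf C(G),$$

the sum being over all cells. Thus $D$ is linear, and by (12) every $h_z$ is constant. That is, $\sigma\in L$, and hence $A$ and $B$ are in $L$.

For squared error $\theta=\frac12$. So by (7), $L$ contains every part of $A$ or of $B$ whose degree is not ¼. It therefore contains every cell of $A$. The degrees of the cells of $B$ sum to $D(B)=\frac12$, so at most two of those cells lie outside $L$. The sum of the cells outside $L$ is in $L$, because the constant 1 is. So there is a single cell $G$ such that every magnitude has the form $y+tG$ with $y\in L$. By (D1) and (8), its estimate is $\mathbf E(y)+t\,\mathbf C(G)$. Hence $\mathbf E$ is linear, and (17) is proved.

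It remains to find a good part when $\mathbf E$ is not a midrange. Suppose there are five mutually incompatible live propositions. By (15), each has a live part in $A$ or in $B$. So one of these halves has three incompatible live parts, and by (13a) each has degree less than ½. If the first two both had degree ¼, their disjunction would be a half by (16), and the third would be null by (13a). So one of the first two is good.

Suppose instead that the degrees of belief are dense. Then some proposition has degree strictly between 0 and ¼, so $\mathbf E$ is not a midrange. By (15) that proposition has a live part in $A$ or in $B$, and this part is good.

Finally, in the dense case we can discharge the assumption that there is a half. Form a new space whose worlds are the pairs of a positive integer and an old world. Its propositions are the sets each of whose sections is an old proposition. Put $\mathbf E'(x)=\operatorname{Lim}\mathbf E(x_n)$, where $x_n$ is the $n$th section of $x$. Then $\mathbf E'$ is a method satisfying (8), and by (1) it inherits weak immodesty under squared error. It agrees with $\mathbf E$ on magnitudes that do not depend on $n$. And it has a half: take sections $A_n$ with $\mathbf C(A_n)\to\frac12$. So $\mathbf E'$ is a mean, and therefore $\mathbf E$ is too.

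All the cases are now covered, and we have established the following.

> *Theorem*: Let $\mathbf E$ be a method, in the sense of (D1).
>
> (i) Suppose its degrees of belief are dense in the unit interval, and let $\ell$ be any error-measure, in the sense of (D2). Then $\mathbf E$ is immodest under $\ell$ iff $\mathbf E$ is a mean and $\ell$ is a Bregman measure.
>
> (ii) Suppose it believes some proposition to degree ½, and five mutually incompatible propositions to positive degree. Then $\mathbf E$ is immodest under squared error iff it is a mean or a midrange.
>
> For methods that satisfy $\mathbf E(-x)=-\mathbf E(x)$, both parts hold also for weak immodesty.

The theorem extends to the use of new evidence, by an argument of the kind given in [6]. Suppose your method also supplies estimates $\mathbf E(x\mid e)$ conditional on each live proposition $e$. An answer $a$ given on condition $e$ incurs its error only where $e$ holds. So immodesty asks that $\mathbf E(x\mid e)$ minimize $\mathbf E(e\,\ell(x,a))$. For a mean under a Bregman measure, (2) shows that the only minimizer is

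$$\mathbf E(x\mid e)=\sum_v v\,\frac{\mathbf C(e\text{ and }x=v)}{\mathbf C(e)}.$$

This is the formula with which Lewis began, taken by him as a definition.

For a midrange under squared error, the only minimizer is the midrange of those $v$ for which "$e$ and $x=v$" is live. If $\bar e$ is live, this is because the estimated error is half the largest of the corresponding $(v-a)^2$. If $\bar e$ is null, the condition changes nothing. So a midrange believes a hypothesis to degree ½ for as long as the hypothesis and its negation each remain live in conjunction with the evidence. If it ignores no possible sequence of observations, then after a million black ravens it is exactly as doubtful about the next as it was about the first. Under the assumptions of (ii), then, you can stably trust a method of estimation in just two ways: as a Bayesian, or as this sort of sceptic. Immodesty does not refute the sceptic, but it excludes every method that is neither.

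If you want some third kind of method, which assumption should you give up? You might give up invariance under changes of unit and zero. Let $P$ be a mean, and estimate $x$ by $P(x^3)^{1/3}$. That rule is immodest under the measure $|v^3-a^3|^{2/3}$, and its degrees of belief can be dense without being additive. So invariance cannot simply be deleted from (i). But this rule will give you different forecasts according to the thermometer you use.

Or you might keep your degrees of belief coarse, and refuse to believe anything to degree ½. A proposition of degree ½ was also Ramsey's starting point [16], and in (ii) it cannot be dispensed with. Take at least three worlds, let all sets of them be propositions, and pick one world as your favorite. Let $x_0$ be the value of $x$ there, and let $M$ and $m$ be its greatest and least values elsewhere. Estimate $x$ by the median of the three numbers

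$$\frac{9x_0+M}{10},\qquad\frac{9x_0+m}{10},\qquad\frac{M+m}{2}.$$

This is a method, and it satisfies (8). It gives degree $\frac1{10}$ to every consistent proposition that excludes your favorite world. So it is neither a mean nor a midrange, and it may have as many incompatible live propositions as you please.

Yet it is immodest under squared error. For nonconstant $x$ we may assume that $x_0=0$ and $M=1\ge|m|$. The estimate is then the smaller of $\frac1{10}$ and $(1+m)/2$, and this is the unique minimizer of

$$Q(a)=\frac{9a^2+\max\{(1-a)^2,(m-a)^2\}}{10}.$$

The minimum is at most $Q(0)=\frac1{10}$. Now form the three numbers for the magnitude $(x-a)^2$. The first is $Q(a)$, and the second is no larger. If either is at most $\frac1{10}$, then $a\le\frac13$, so the third is at least $(1-a)^2/2>\frac1{10}$. Hence the estimated error equals $Q(a)$ whenever either it or $Q(a)$ is at most $\frac1{10}$, and immodesty follows.

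I do not know whether the five live propositions in (ii) can be dispensed with, nor have I classified the coarse methods that are immodest under other measures. But a coarse method must leave a whole interval of degrees of belief unused. If you are prepared to reason in the ordinary way about arbitrarily many tosses of a fair coin, your degrees of belief are dense, and part (i) applies to you.

In sum, immodesty in the present sense does nothing to choose among probability functions, since every mean is immodest under every Bregman measure. It does its work earlier. Among methods that respect dominance and changes of unit and zero, and whose degrees of belief are dense, it requires probabilities, it requires that estimates be means, and it requires conditionalization on evidence of positive probability. You need not first decide which measure satisfying (D2) is the right one, since no such measure will let any other method of this class recommend itself.

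REFERENCES

[1] Campbell-Moore, C., and Salow, B., "Accurate Updating for the Risk-Sensitive," *British Journal for the Philosophy of Science*, vol. 73, 2022.

[2] Carnap, R., *The Continuum of Inductive Methods*, University of Chicago Press, Chicago, 1952.

[3] de Finetti, B., *Theory of Probability*, vol. 1, Wiley, London, 1974.

[4] Ghirardato, P., Maccheroni, F., and Marinacci, M., "Differentiating Ambiguity and Ambiguity Attitude," *Journal of Economic Theory*, vol. 118, 2004.

[5] Gneiting, T., "Making and Evaluating Point Forecasts," *Journal of the American Statistical Association*, vol. 106, 2011.

[6] Greaves, H., and Wallace, D., "Justifying Conditionalization: Conditionalization Maximizes Expected Epistemic Utility," *Mind*, vol. 115, 2006.

[7] Hájek, A., "Arguments for—or against—Probabilism?" *British Journal for the Philosophy of Science*, vol. 59, 2008.

[8] Joyce, J. M., "Accuracy and Coherence: Prospects for an Alethic Epistemology of Partial Belief," in F. Huber and C. Schmidt-Petri (eds.), *Degrees of Belief*, Springer, Dordrecht, 2009.

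[9] Lewis, D., "Immodest Inductive Methods," *Philosophy of Science*, vol. 38, 1971.

[10] Lewis, D., "Spielman and Lewis on Inductive Immodesty," *Philosophy of Science*, vol. 41, 1974.

[11] Lindley, D. V., "Scoring Rules and the Inevitability of Probability," *International Statistical Review*, vol. 50, 1982.

[12] Nielsen, M., "On the Best Accuracy Arguments for Probabilism," *Philosophy of Science*, vol. 89, 2022.

[13] Norton, J. D., *The Material Theory of Induction*, University of Calgary Press, Calgary, 2021.

[14] Pettigrew, R., "Accuracy-First Epistemology Without Additivity," *Philosophy of Science*, vol. 89, 2022.

[15] Predd, J. B., Seiringer, R., Lieb, E. H., Osherson, D. N., Poor, H. V., and Kulkarni, S. R., "Probabilistic Coherence and Proper Scoring Rules," *IEEE Transactions on Information Theory*, vol. 55, 2009.

[16] Ramsey, F. P., "Truth and Probability," in *The Foundations of Mathematics and Other Logical Essays*, Kegan Paul, London, 1931.

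[17] Savage, L. J., "Elicitation of Personal Probabilities and Expectations," *Journal of the American Statistical Association*, vol. 66, 1971.

[18] Seidenfeld, T., Schervish, M. J., and Kadane, J. B., "Forecasting with Imprecise Probabilities," *International Journal of Approximate Reasoning*, vol. 53, 2012.

[19] Spielman, S., "Lewis on Immodest Inductive Models," *Philosophy of Science*, vol. 39, 1972.
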